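\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{rem}{Remark}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}
\title{The Worst-Case Settling Time of a Class of Hyperbolic-Parabolic PDE-PDE Systems\\ Beyond the Strict Feedback Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a class of hyperbolic-parabolic systems can be brought to rest once the strict feedback form is given up. The systems consist of one parabolic PDE, one actuated transport equation acting only on a boundary value of this PDE, and any number of unactuated transport equations. The latter are coupled with the parabolic PDE in both directions by bounded local and Volterra terms. Let $D_-$ and $D_+$ be the actuated and the longest unactuated transport time. It is shown that the minimal settling time, taken over open-loop inputs, is at most $\max(D_-,D_\theta)+D_+$. Here $D_\theta$ is an explicit functional of the diffusion and velocity profiles, which is unbounded for fixed velocities. The bound is attained by generic smooth local couplings, even if the term violating the strict feedback form is scaled by almost any factor, however small. Hence, no controller can improve it. In contrast, the minimal time is at most $D_-+D_+$ in strict feedback form, and also for analytic coefficients with local couplings and one unactuated transport equation. An explicit example exhibits an arbitrarily large jump of the minimal time. A second one shows that a small boundary coupling outside the class can make it infinite.
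\end{abstract}

\section{Introduction}
Backstepping controllers for parabolic PDEs that are actuated through hyperbolic PDEs were first obtained for cascades and for scalar loops (see \cite{Kr09,Chen17}). Deutscher, Gehring and Jung \cite{DGJ} treat general heterodirectional systems of this type and aim at an arbitrary exponential decay rate. Their state feedback design requires the \emph{strict feedback form}, in which the parabolic subsystem receives nothing but the outflow of the actuated transport equations. They close by proposing two extensions, namely finite-time stability and fully coupled systems. Both lead to the question of how long it takes to reach the origin if the unactuated transport equations also act on the parabolic PDE.

The available results for systems of mixed type point to a transport time. This is the threshold for parabolic-transport systems with constant coefficients on the torus (see \cite{BKL,KL}). For the linearized compressible Navier--Stokes equations with one boundary input, \cite{Bh} proves null controllability of sufficiently regular data beyond the transport time, up to a finite codimension if the parabolic state is actuated. Wave-heat systems that are actuated through the heat equation have finite-energy states which cannot be steered to zero in any time (see \cite{ZZ,DLM,HYZ}). For suitably weighted data, however, any time beyond the round trip of the wave suffices (see \cite{LPT,HYZ}), and \cite{HYZ} shows that this threshold is sharp and independent of the diffusion. Minimal times that depend on the coupling are known for purely hyperbolic systems, but they do not exceed the sum of two transport times (see \cite{HO}). In purely parabolic systems, positive minimal times can arise from a condensation of eigenvalues (see \cite{AK}).

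In this paper, a different behaviour is found in the model of \cite{DGJ}. One parabolic PDE is considered, and the actuated transport equation acts only on its boundary. The unactuated transport equations may be coupled with it by arbitrary bounded local and Volterra terms. All these systems can be steered to zero, and the largest minimal time over all couplings is exactly
\begin{equation}\label{main}
 \max(D_-,D_\theta)+D_+,\qquad
 D_\theta=\max_{z\in[0,1]}\Big(\int_0^z\frac{\d\zeta}{|\lambda_1^+(\zeta)|}
 +\frac{\sqrt{\theta(z)}}{|\lambda_1^+(z)|}\int_z^1\frac{\d\zeta}{\sqrt{\theta(\zeta)}}\Big).
\end{equation}
Therein, $\theta$ is the diffusion coefficient, $\lambda_1^+$ is the slowest unactuated velocity and $D_\pm$ are the transport times. The value \eqref{main} is the exact minimal time for a residual set of smooth local couplings, whereas the minimal time in strict feedback form is at most $D_-+D_+$. Consequently, if $D_\theta>D_-$, an arbitrarily small smooth violation of this form can cost the additional time $D_\theta-D_-$, which has no bound in terms of the velocities. For one unactuated transport equation with local couplings, the effect disappears if the coefficients are analytic. In that case it cannot be detected with constant coefficients. The lower bounds apply to every controller, while the upper bounds are obtained with open-loop inputs.

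Three ideas are taken from the literature. Cutting off the free boundary value with a Gevrey function is the flatness approach of \cite{MRR}. That the input of a heat equation can only generate boundary values of Gevrey order two with a definite radius is the mechanism behind \cite{ZZ}, and is characterized in \cite{DL}. Passing from special to generic coefficients by holomorphic dependence is modelled on the treatment of resonances in \cite{Chr}. The main new step is a sharp comparison of delay and diffusive smoothing along the signal paths of the coupled system, which produces $D_\theta$.

Section \ref{sec:prob} specifies the system class, and Section \ref{sec:freq} represents its solutions in the frequency domain. The upper and lower bounds are derived in Sections \ref{sec:up} and \ref{sec:low}. Two explicit examples follow in Section \ref{sec:ex}.

\emph{Notation.} Dots and primes denote derivatives w.r.t.\ $t$ and $z$. The space $L_{2,\gamma}$ contains the signals $h$ with $\e^{-\gamma t}h\in L_2(0,\infty)$, and $\hat h(s)$ is the Laplace transform. The argument $s$ is often omitted. With the principal root, set
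\[
 \beta=\beta(s)=\Re\sqrt s,\qquad \nu=\nu(s)=\max(0,-\Re s).
\]
The first unit vector is $e_1$. The constants $C,c>0$ may change from line to line. They do not depend on $s$, on spatial variables or on running indices.

\section{Problem formulation}\label{sec:prob}
Consider the \emph{hyperbolic-parabolic PDE-PDE system}
\begin{subequations}\label{plant}
\begin{align}
 \dot w&=\theta(z)w''+f(z)w+\mathcal H[x_+](z), & w'(0)&=qw(0),\quad w(1)=x_-(0)\label{pw}\\
 \dot x_+&=\Lambda^+(z)x_+'+A(z)x_++\mathcal G[w](z), & x_+(0)&=gw(0)\label{pp}\\
 \dot x_-&=\lambda^-(z)x_-'+A_-(z)x_++\mathcal G_-[w](z), & x_-(1)&=u\label{pm}
\end{align}
\end{subequations}
on $(z,t)\in[0,1]\times\mathbb R^+$ with scalar $w$, $x_-$, $u$ and with $x_+(z,t)\in\mathbb R^{n_+}$, $n_+\ge1$. The diffusion coefficient $\theta\in C^2[0,1]$ is positive. The velocities $\lambda^->0$ and $\Lambda^+=\operatorname{diag}(\lambda_1^+,\dots,\lambda_{n_+}^+)$, $0>\lambda_1^+>\dots>\lambda^+_{n_+}$, are in $C^1[0,1]$. Furthermore, $q\in\mathbb R$ and $g=[g_i]\in\mathbb R^{n_+}$. The in-domain couplings read
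\begin{equation}
 \mathcal H[x_+](z)=H(z)x_+(z)+\int_0^zH_V(z,\zeta)x_+(\zeta)\d\zeta,\qquad
 \mathcal G[w](z)=G(z)w(z)+\int_0^zG_V(z,\zeta)w(\zeta)\d\zeta,
\end{equation}
and $\mathcal G_-$ has the same form. They are called \emph{local} if $H_V=0$ and $G_V=0$. All remaining coefficients are real, bounded and measurable. The initial condition (IC) $(w_0,x_{+,0},x_{-,0})$ is in $L_2(0,1)$.

This is the model of \cite{DGJ} with $n_-=1$ and without a direct action of $x_-$ on $x_+$. For $\mathcal H=0$, it is in \emph{strict feedback form}. Additional terms in $x_+(1)$ or $w(0)$ at the actuated boundary can be absorbed into $u$.

Solutions are understood along the characteristics for $x_\pm$ and by transposition for $w$. In the norm of $L_{2,\gamma}$, the gain of every loop between the three equations tends to zero as $\gamma\to\infty$. Hence, for large $\gamma$ and $u\in L_{2,\gamma}$, the contraction principle gives a unique solution in $L_{2,\gamma}$ with values in $L_2(0,1)$, whose traces $x_-(0)$, $x_+(1)$ and $w(0)$ are in $L_{2,\gamma}$. Causality extends this to locally square integrable inputs. The same holds for the subsystem \eqref{pw}, \eqref{pp} with input $x_-(0)$, and for complex couplings.

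\begin{df}[Minimal settling time]
An IC is \emph{settled in time $T$} if, for some locally square integrable $u$, the state of \eqref{plant} vanishes for almost all $t>T$. The \emph{minimal settling time} $T^*\in[0,\infty]$ is the infimum of all $T$ in which every IC can be settled.
\end{df}
No feedback with locally square integrable inputs, be it nonlinear, time-varying or dynamic, settles all ICs in a time $T<T^*$. In order to describe $T^*$, introduce
\begin{equation}
 a(z)=\int_0^z\frac{\d\zeta}{|\lambda_1^+(\zeta)|},\qquad
 a_-(z)=\int_0^z\frac{\d\zeta}{\lambda^-(\zeta)},\qquad
 b(z)=\int_0^z\frac{\d\zeta}{\sqrt{\theta(\zeta)}},\qquad \rho=\frac{a'}{b'}.
\end{equation}
The \emph{transport times} are $D_+=a(1)$ and $D_-=a_-(1)$, the \emph{diffusion length} is $\ell=b(1)$, and $\bar\rho=\max\rho$. Then, \eqref{main} reads
\begin{equation}\label{Dth}
 D_\theta=\max_{z\in[0,1]}\big(a(z)+\rho(z)(\ell-b(z))\big).
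\end{equation}
Taking $z=1$ gives $D_\theta\ge D_+$, with equality for constant coefficients. Taking $z=0$ gives $D_\theta\ge\rho(0)\ell$, so that $D_\theta$ is unbounded if only $\theta$ varies.

\section{Frequency domain representation}\label{sec:freq}
\subsection{Elimination of the Actuated Transport Equation}
In what follows, \eqref{pw}, \eqref{pp} is called the \emph{subsystem}. Its input is $v=x_-(0)$ and its output is $y=w(0)$.

\begin{Lemma}[Reduction]\label{lem:red}
The restriction $v_0$ of $v$ to $(0,D_-)$ does not depend on $u$. Every locally square integrable $v$ with this restriction is generated by some $u$. The state of \eqref{plant} vanishes for $t>T$ if and only if $w$, $x_+$ and $v$ do.
\end{Lemma}
\begin{proof}
Let $w_0=0$, $x_{+,0}=0$ and $x_{-,0}(z)=0$ for $a_-(z)<t_0$, where $t_0\le D_-$. Then $w=0$, $x_+=0$ and a pure transport of $x_-$ solve \eqref{plant} on $(0,t_0)$. By uniqueness, $v=0$ on $(0,t_0)$ for every $u$. With $t_0=D_-$ and linearity, the first claim follows. Setting $r_-=A_-x_++\mathcal G_-[w]$, integration along the characteristics yields
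\begin{equation}\label{char}
 x_-(z,t)=v(t+a_-(z))-\int_0^zr_-\big(\zeta,t+a_-(z)-a_-(\zeta)\big)\frac{\d\zeta}{\lambda^-(\zeta)}.
\end{equation}
Given $v$, solve the subsystem and define $x_-$ and $u=x_-(1)$ by \eqref{char}. At $t=0$, only times up to $D_-$ enter, so that the IC is met. The last claim follows from \eqref{char} as well.
\end{proof}

\subsection{Parameterization by the Output}
Let $\Phi(z,\zeta)$ be the transition matrix of $|\Lambda^+|\hat x'=(A-sI)\hat x$. It is entire in $s$, and Gronwall's inequality gives $|\Phi(z,\zeta)|\le C\e^{\nu(a(z)-a(\zeta))}$ for $\zeta\le z$. From \eqref{pp}, one obtains
\begin{equation}\label{xhat}
 \hat x_+(z)=\Phi(z,0)g\hat w(0)+\int_0^z\Phi(z,\zeta)|\Lambda^+(\zeta)|^{-1}\big(\mathcal G[\hat w]+x_{+,0}\big)(\zeta)\d\zeta.
\end{equation}
Denote by $\mu$ the sum of the Lebesgue measure and the unit mass at $0$. Inserting \eqref{xhat} in \eqref{pw} leads to
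\begin{equation}\label{ide}
 s\hat w-\theta\hat w''-f\hat w=\int_{[0,z]}k(z,\zeta)\hat w(\zeta)\d\mu(\zeta)+r(z),\qquad
 \hat w'(0)=q\hat w(0),\quad \hat w(1)=\hat v.
\end{equation}
Here, $r$ collects the terms containing the IC. Both $k$ and $r$ are entire in $s$. Since $a$ is increasing, they satisfy
\begin{equation}\label{kr}
 |k(z,\zeta)|\le C\e^{\nu(a(z)-a(\zeta))},\qquad |r(z)|\le\e^{\nu a(z)}r_0(z),\qquad r_0=|w_0|+C\|x_{+,0}\|_{L_2}.
\end{equation}
The solutions $\phi$, $\psi$, $S$ and the Green's function $\Gamma$ of the uncoupled parabolic PDE are defined and estimated in the appendix.

\begin{Lemma}[Output parameterization]\label{lem:flat}
Consider the subsystem with $v\in L_{2,\gamma}$ for some $\gamma$.
\begin{enumerate}
\item[(i)] There is an entire function $\Delta\not\equiv0$ with $|\Delta|\le C\e^{\ell\beta+D_+\nu}$ such that $\hat v=\Delta\hat y$ for zero ICs.
\item[(ii)] If $y$ vanishes for $t>\tau$, then $w$, $x_+$ and $v$ vanish for $t>\tau+D_+$.
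\item[(iii)] If $g_1\ne0$ and $w$, $x_+$, $v$ vanish for $t>\tau+D_+$ with $\tau\ge0$, then $y$ vanishes for $t>\tau$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Solving \eqref{ide} from $z=0$ gives
\[
 \hat w(z)=\phi(z)\hat y-\int_0^zS(z,\zeta)\Big(\int_{[0,\zeta]}k(\zeta,\cdot)\hat w\,\d\mu+r(\zeta)\Big)\d\zeta .
\]
With $\hat y$ as a parameter, this is a Volterra equation for every $s\in\mathbb C$. By \eqref{kr} and \eqref{LG1}, the function $\Omega=\e^{-\beta b-\nu a}|\hat w|$ satisfies
\begin{equation}\label{Om}
 \Omega(z)\le C\e^{-\nu a(z)}|\hat y|+C\int_0^z\e^{-\nu(a(z)-a(\zeta))}\Big(|\hat y|+\int_0^\zeta\Omega(\bar\zeta)\d\bar\zeta+r_0(\zeta)\Big)\d\zeta.
\end{equation}
Successive approximation and \eqref{xhat} therefore yield
\begin{equation}\label{par}
 \hat w=W\hat y+W_0,\qquad \hat x_+=X\hat y+X_0,
\end{equation}
where $W,W_0,X,X_0$ are entire in $s$ and bounded by $C\e^{\beta b(z)+\nu a(z)}$. For zero ICs, $W_0$ and $X_0$ vanish. This proves (i) with $\Delta=W(1)$, which is nonzero because $v$ is arbitrary.

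In (ii), $\hat y$ is entire with $|\hat y|\le C\e^{\tau\nu}$. By \eqref{par}, the transforms of $w$, $x_+$ and $v$ are entire and bounded by $C\e^{\ell|s|^{1/2}+(\tau+D_+)|s|}$. The Paley--Wiener theorem gives the claim.

For (iii), let $s=-\nu\to-\infty$, so that $\beta=0$. Then \eqref{Om} implies $\e^{-\nu a}|W|\le C(\e^{-\nu a}+1/\nu)$. Hence, $\e^{-\nu a}\mathcal G[W]$ is $O(1/\nu)$ in $L_1(0,1)$. The bounded function $\xi=\e^{-\nu a}X$ solves
\[
 \xi_i'=-\nu\Big(\frac1{|\lambda_1^+|}-\frac1{|\lambda_i^+|}\Big)\xi_i+\frac{(A\xi+\e^{-\nu a}\mathcal G[W])_i}{|\lambda_i^+|},\qquad \xi(0)=g.
\]
Thus, $\xi_i$ is $O(1/\nu)$ in $L_1(0,1)$ for $i\ge2$, and $\xi_1(1)\to g_1\exp\int_0^1A_{11}a'\d z\neq0$. Since $|\hat x_+(1)|\le C\e^{(\tau+D_+)\nu}$, the first component of \eqref{par} at $z=1$ shows that $|\hat y(-\nu)|\le C\e^{\tau\nu}$. Consequently, the entire function $p\mapsto\int_\tau^{\tau+D_+}y(t)\e^{p(t-\tau)}\d t$ of exponential type is bounded on the positive real axis. It is also bounded for $\Re p\le0$. By the Phragm\'en--Lindel\"of principle in the two remaining quadrants, it is bounded and thus constant. It tends to zero as $p\to-\infty$, which proves (iii).
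\end{proof}

\subsection{Path Expansion}
Let $\Sigma=\{s:|\arg(s-\gamma)|\le3\pi/4\}$ with $\gamma$ large. Iterating \eqref{ide} with the Green's function gives, for $\Re s\ge\gamma$,
\begin{equation}\label{series}
 \hat y=\sum_{j=0}^\infty\int\prod_{i=1}^j\Gamma(\zeta_{i-1},z_i)k(z_i,\zeta_i)
 \Big(\int_0^1\Gamma(\zeta_j,z_{j+1})r(z_{j+1})\d z_{j+1}+\frac{\phi(\zeta_j)}{\phi(1)}\hat v\Big)\prod_{i=1}^j\d\mu(\zeta_i)\d z_i,
\end{equation}
in which $\zeta_0=0$ and $0\le\zeta_i\le z_i\le1$. Call $\pi=(z_1,\zeta_1,\dots,z_j,\zeta_j,z_{j+1})$ a \emph{path}, with $z_{j+1}=1$ in the terms containing $\hat v$. Its \emph{length} and \emph{delay} are
\begin{equation}
 L_\pi=\sum_{i=0}^j|b(z_{i+1})-b(\zeta_i)|,\qquad T_\pi=\sum_{i=0}^j\big(a(z_{i+1})-a(\zeta_i)\big).
\end{equation}
The integrands in \eqref{series} are holomorphic on $\Sigma$. By \eqref{kr} and \eqref{LG2}, those with $r$ and those with $\hat v$ are bounded there by
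\begin{equation}\label{terms}
 (C|s|^{-1/2})^{j+1}\e^{\nu T_\pi-\beta L_\pi}r_0(z_{j+1})\qquad\text{and}\qquad
 C(C|s|^{-1/2})^{j}\e^{\nu(T_\pi-D_+)-\beta L_\pi}|\hat v|,
\end{equation}
respectively, provided that $v$ has compact support. The paths of index $j$ have measure at most $2^j$. From now on, $\gamma$ is so large that $2C|s|^{-1/2}\le1/2$ on $\Sigma$. In particular, the iteration converges for $\Re s\ge\gamma$, where $\nu=0$. The next lemma shows that a long delay requires a long path.

\begin{Lemma}[Delay and length]\label{lem:path}
Every path satisfies $T_\pi\le D_\theta+\bar\rho\max(L_\pi-\ell,0)$. If $z_{j+1}=1$, then $L_\pi\ge\ell$ and $T_\pi-D_+\le\bar\rho(L_\pi-\ell)$.
\end{Lemma}
\begin{proof}
Let $N(z)$ count the indices $i$ for which $z$ lies between $\zeta_i$ and $z_{i+1}$. Then $L_\pi=\int_0^1Nb'\d z$ and $T_\pi\le\int_0^1N\rho b'\d z$. With $\bar z=\max_iz_i$, one has $N=0$ on $(\bar z,1]$. For $0<z<\bar z$, the first $i$ with $z_{i+1}>z$ satisfies $\zeta_i\le z$, because $\zeta_0=0$ and $\zeta_i\le z_i$. Thus, $N\ge1$ on $(0,\bar z)$. If $z^*$ maximizes $\rho$ on $[0,\bar z]$, then
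\[
 T_\pi\le a(z^*)+\int_0^{\bar z}(N-1_{(0,z^*)})\rho b'\d z\le a(z^*)+\rho(z^*)(L_\pi-b(z^*)),
\]
and \eqref{Dth} gives the first claim. For $\bar z=1$, the second one follows from $L_\pi-\ell=\int_0^1(N-1)b'\d z$ and $T_\pi-D_+\le\int_0^1(N-1)\rho b'\d z$.
\end{proof}

\subsection{Gevrey Cutoff}
For $\tau\ge0$ and $\delta>0$, choose a real function $\chi$ of Gevrey order $3/2$ with $\chi=0$ for $t\le\tau$ and $\chi=1$ for $t\ge\tau+\delta$. Repeated integration by parts gives the standard estimate
\begin{equation}\label{chi}
 |\hat\chi(s)|\le C\e^{-\tau\Re s-c|s|^{2/3}},\qquad\Re s\ge1.
\end{equation}
Define
\begin{equation}
 \C[Y](s)=\frac1{2\pi\ii}\int_{\Re\sigma=\gamma}\hat\chi(s-\sigma)Y(\sigma)\d\sigma,\qquad\Re s\ge\gamma+1.
\end{equation}
By Plancherel's theorem, $\C[\hat y]$ is the transform of $\chi y$ for $y\in L_{2,\gamma}$.

\begin{Lemma}[Cutoff]\label{lem:cut}\hfill
\begin{enumerate}
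\item[(i)] Let $|Y|\le\e^{-L\beta}h$ on $\Re\sigma=\gamma$ with $L\ge0$ and $h\in L_p$, $p\in\{2,\infty\}$. Then the $L_p$-norm of $\e^{\tau s+L\sqrt s}\C[Y]$ on every vertical line in $\Re s\ge\gamma+1$ is at most $C\|h\|_{L_p}$.
\item[(ii)] Let $Y$ be holomorphic on $\Sigma$ with $|Y|\le K\e^{\tau\nu}$. Then $|\C[Y](s)|\le CK\e^{-\tau\Re s-c|s|^{2/3}}$. The same estimate holds for the integral over an upper or lower half-line, if $Y$ has these properties in a sector that adjoins this half-line on the left and has the same vertex.
\end{enumerate}
\end{Lemma}
\begin{proof}
In the right half-plane, $|\sqrt s-\sqrt\sigma|\le|s-\sigma|^{1/2}$. By \eqref{chi}, the function in (i) is thus dominated by the convolution of $h$ with $C\e^{-c|\cdot|^{2/3}}$, and Young's inequality applies.

In (ii), the integrand is at most $CK\e^{-\tau\Re s-c|s-\sigma|^{2/3}}$ for $\Re\sigma\le\gamma$, since $\Re\sigma+\nu(\sigma)\le\gamma$. Each half-line can therefore be rotated to the left by a fixed angle about its vertex $\sigma_0$. On the rotated ray, $|s-\sigma|\ge c(|s-\sigma_0|+|\sigma-\sigma_0|)$, which gives the estimate.
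\end{proof}

\section{Upper bound}\label{sec:up}
\subsection{Bounded Couplings}
Extend $v_0$ from Lemma \ref{lem:red} by zero, and let $y^0$ be the output of the subsystem for the given IC and $v=v_0$. The input is designed to remove the tail $\chi y^0$ of this output.

\begin{Lemma}[Sufficient condition]\label{lem:suff}
Let $\tau\ge D_-$. If $\e^{\tau s+\ell\sqrt s}\C[\hat y^0]$ is uniformly bounded in $L_2$ on the vertical lines in $\Re s\ge\gamma+1$, then the IC is settled in time $\tau+\delta+D_+$.
\end{Lemma}
\begin{proof}
By Lemma \ref{lem:flat}(i) and the Paley--Wiener theorem, $-\Delta\C[\hat y^0]$ is the transform of a real $v_1\in L_{2,\gamma+1}$ that vanishes for $t<\tau$. By Lemma \ref{lem:red}, $v=v_0+v_1$ is generated by some $u$. The resulting output is $(1-\chi)y^0$ and vanishes for $t>\tau+\delta$. Lemmas \ref{lem:flat}(ii) and \ref{lem:red} complete the proof.
\end{proof}

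\begin{thm}[Upper bound]\label{thm:up}
Every system \eqref{plant} satisfies
\begin{equation}
 T^*\le\max(D_-,D_\theta)+D_+.
\end{equation}
If $\mathcal H=0$, then $T^*\le D_-+D_+$. For every $T$ above the respective bound, the settling input $u\in L_2(0,T)$ can be chosen as a bounded linear function of the IC.
\end{thm}
\begin{proof}
Let $\delta>0$ and $\tau=\max(D_-,D_\theta)+\bar\rho\delta$. Split \eqref{series} into $\hat y^0=Y_1+Y_2$, where $Y_1$ contains the paths with $L_\pi\le\ell+\delta$. One has $|\hat v_0|\le C\e^{D_-\nu}$. By \eqref{terms} and Lemma \ref{lem:path}, the series for $Y_1$ therefore converges on all of $\Sigma$, and $|Y_1|\le C\e^{\tau\nu}$. The remaining paths give $|Y_2|\le C\e^{-(\ell+\delta)\beta}$ on $\Re s=\gamma$. Apply Lemma \ref{lem:cut}(ii) to $Y_1$, and Lemma \ref{lem:cut}(i) with $L=\ell$ and $h=C\e^{-\delta\beta}\in L_2$ to $Y_2$. Then Lemma \ref{lem:suff} settles the IC in time $\tau+\delta+D_+$, and $\delta$ is arbitrary.

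For $\mathcal H=0$, one has $k=0$ and $r=w_0$. Hence, $\hat y^0$ itself is holomorphic on $\Sigma$ and bounded by $C\e^{D_-\nu}$, so that $\tau=D_-$ can be used. In both cases the construction is linear, and all estimates are proportional to the norm of the IC.
\end{proof}

\subsection{Analytic Coefficients}
For analytic coefficients, the transport equation can be integrated along complex paths. This removes the term $D_\theta$.

\begin{thm}[Analytic coefficients]\label{thm:an}
Let $n_+=1$, let the couplings be local, and let $\theta,f,\lambda_1^+,A,G,H$ be real analytic on $[0,1]$. Then $T^*\le D_-+D_+$.
\end{thm}
\begin{proof}
For small $\vartheta>0$, let $\mathcal T$ be the preimage, under the holomorphic extension of $a$, of the closed triangle with vertices $0$, $D_+$ and $\frac12D_+(1-\ii\tan\vartheta)$. Denote the preimage of the last vertex by $z_c$. For $|\arg s-\pi/2|\le\vartheta/2$, consider
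\begin{equation}\label{adj}
 V(z)=\int_z^{z_c}\exp\Big(-\int_z^\zeta a'(s-A)\d\bar\zeta\Big)\frac{HU}{\theta}(\zeta)\d\zeta,\qquad
 U(z)=\psi(z)+\int_z^1S(z,\zeta)(\theta a'GV)(\zeta)\d\zeta.
\end{equation}
The unknowns are continuous on $\mathcal T$ and holomorphic inside, with the norm $\|U\|=\sup_{\mathcal T}|\e^{-\sqrt s(\ell-b)}U|$. The integrals are taken along preimages of straight segments.

On the way to $z_c$, one has $\arg\d a\in[-\pi+\vartheta,-\vartheta]$ and thus $\Re(s\,\d a)\ge c|s||\d z|$. For large $|s|$, this dominates the variation of $\sqrt s\,b$, so that $\|V\|\le C\|U\|/|s|$. On the way to $1$, one has $\arg\d b=O(\vartheta)$, so that $\Re(\sqrt s\,b)$ increases. By the appendix, $\|\psi\|\le C|s|^{-1/2}$ and
\[
 |s|^{1/2}\|U-\psi\|+\|U'-\psi'\|\le C\|V\|.
\]
Hence, \eqref{adj} is a contraction for large $|s|$. Its solution is holomorphic in $s$, with $\|U\|\le C|s|^{-1/2}$ and $\|V\|\le C|s|^{-3/2}$. On $[0,1]$, it solves the adjoint equations
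\[
 \theta U''+(f-s)U=-\theta a'GV,\qquad V'=a'(s-A)V-HU/\theta,\qquad U(1)=0,\quad U'(1)=-1.
\]
Multiply the transforms of \eqref{pw} and \eqref{pp} by $U/\theta$ and $a'V$, add them and integrate by parts. The result is
\[
 \tilde\Delta\,\hat y^0=\int_0^1\Big(\frac{Uw_0}\theta+a'Vx_{+,0}\Big)\d z+\hat v_0-V(1)\hat x_+(1),\qquad
 \tilde\Delta=qU(0)-U'(0)-gV(0).
\]
As $q\psi(0)-\psi'(0)=\phi(1)$, the above estimates give $|\tilde\Delta|\ge c\,\e^{\ell\beta}$ for large $|s|$. Thus, $\hat y^0=Y_1+Y_2$ on a half-line $\Re s=\gamma$, $\Im s\ge R$. Here $Y_1$, the integral divided by $\tilde\Delta$, is holomorphic and bounded in an adjoining sector, and
\[
 |Y_2|\le C\e^{-\ell\beta}(|\hat v_0|+|\hat x_+(1)|).
\]
The last bracket is in $L_2$. The lower half-line is covered by conjugation, and the segment in between is included in $Y_2$. Lemmas \ref{lem:cut} and \ref{lem:suff} with $\tau=D_-$ yield the claim.
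\end{proof}

\section{Lower bound}\label{sec:low}
\subsection{Smoothness of the Free Output}
Every path starting at the input has length at least $\ell$. Hence, the input can only cancel a correspondingly smooth output.

\begin{Lemma}[Necessary condition]\label{lem:nec}
Let $g_1\ne0$, and let an IC be settled in time $\tau+D_+$, $\tau\ge0$. Then the output $y^{\mathrm f}$ of the subsystem for the same $w_0$, $x_{+,0}$ and $v=0$ satisfies $|\C[\hat y^{\mathrm f}]|\le C\e^{-\ell\beta}$ on $\Re s\ge\gamma+1$.
\end{Lemma}
\begin{proof}
Write the settled output as $y=y^{\mathrm f}+y^v$. Lemma \ref{lem:flat}(iii) gives $\chi y=0$, and thus $\C[\hat y^{\mathrm f}]=-\C[\hat y^v]$. Since $v$ has compact support, \eqref{terms} and Lemma \ref{lem:path} imply $|\hat y^v|\le C\e^{-\ell\beta}$ on $\Re s=\gamma$. Now apply Lemma \ref{lem:cut}(i) with $p=\infty$.
\end{proof}

\subsection{Generic Couplings}
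Fix $\theta$, $f$, $q$, the velocities, $A_-$ and $\mathcal G_-$. Let $\mathcal P$ be the Fr\'echet space of the local couplings $p=(A,G,H,g)$ with $A,G,H$ in $C^\infty[0,1]$. Let $\mathcal X\subset C^\infty[0,1]$ consist of the functions vanishing with all derivatives at both ends. For $P=(p,\varphi)\in\mathcal P\times\mathcal X$, denote by $y_P$ the output of the subsystem for $w_0=0$, $x_{+,0}=\varphi e_1$ and $v=0$. Set
\begin{equation}
 F_n(P)=\widehat{\chi y_P}(s_n),\qquad s_n=\ln n+\ii n,\qquad\beta_n=\beta(s_n)\sim\sqrt{n/2}.
\end{equation}
For complex $P$ with supremum norm $\|P\|_\infty\le R$, a common $\gamma$ can be used in \eqref{series}, and this series converges uniformly. Together with Lemma \ref{lem:cut}(i) for $L=0$, this provides $n_R$ and $C_R$ with the following property. For $n\ge n_R$, the function $F_n$ is defined, continuous and bounded by $C_R$ on $\|P\|_\infty\le R$, and it is holomorphic on finite-dimensional affine subspaces.

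\begin{Lemma}[Propagation of smallness]\label{lem:prop}
Let $f_n(\epsilon)$, $\epsilon\in\mathbb C^m$, be functions that, on every ball, are holomorphic and uniformly bounded for all large $n$. Let $f_n=O(\e^{-L\beta_n})$, $L>0$, hold uniformly on a product of $m$ bounded real sets of positive measure. Then $f_n=O(\e^{-L'\beta_n})$ holds uniformly on every ball for every $L'<L$.
\end{Lemma}
\begin{proof}
Let $m=1$, let the given set be $E\subset[-r,r]$, and let $R\ge2r$. On $|\epsilon|\le r$, the Taylor polynomial of $f_n$ of degree $N=\lceil L\beta_n/\ln(R/r)\rceil$ differs from $f_n$ by at most $C_R(r/R)^N\le C_R\e^{-L\beta_n}$. The set $E$ contains $N+1$ points with mutual distances at least $h=|E|/(2N+2)$. By Lagrange interpolation, a polynomial of degree $N$ is bounded on $|\epsilon|\le r$ by its maximum at these points times
\[
 \sum_{i=0}^N\frac{(2r/h)^N}{i!(N-i)!}=\frac{(4r/h)^N}{N!}\le C_E^N,
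\]
where $C_E>1$ depends only on $r/|E|$. Hence, $f_n=O(C_E^N\e^{-L\beta_n})$ on $|\epsilon|\le r$. Choosing $R$ with $L\ln C_E/\ln(R/r)<L-L'$ proves the claim. The estimate is uniform in further parameters, so that $m>1$ follows by treating one variable at a time.
\end{proof}

The next lemma shows that the extremal paths of Lemma \ref{lem:path} are generically not cancelled by other paths.

\begin{Lemma}[Generic lack of smoothness]\label{lem:gen}
If $\tau+\delta<D_\theta$, then there is an $L<\ell$ such that the set of all $P$ with $F_n(P)=O(\e^{-L\beta_n})$ is meagre in $\mathcal P\times\mathcal X$.
\end{Lemma}
\begin{proof}
By \eqref{Dth} and continuity, there are $z_2\in(0,1)$ and $B\in(b(z_2),\ell)$ with $a(z_2)+\rho(z_2)(B-b(z_2))>\tau+\delta$. For a large integer $j$, define $z_1\in(0,z_2)$ by the first relation in
\begin{equation}\label{geo}
 b(z_2)+j\big(b(z_2)-b(z_1)\big)=B,\qquad a(z_2)-a(z_0)+j\big(a(z_2)-a(z_1)\big)>\tau+\delta.
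\end{equation}
Since $j(a(z_2)-a(z_1))\to\rho(z_2)(B-b(z_2))$ as $j\to\infty$, the second relation holds for large $j$ and small $z_0\in(0,z_1)$. Fix these quantities as well as $B<L'<L<\ell$.

The set in question is the union of the closed sets
\[
 E_M=\{P:\ \|P\|_\infty\le M,\ |F_n(P)|\le M\e^{-L\beta_n}\text{ for all }n\ge\max(M,n_M)\},\qquad M\in\mathbb N.
\]
Suppose that some $E_M$ has an interior point $P_0$. Then it contains all smooth $P$ close to $P_0$ in some $C^m$-norm. Take a nonzero smooth $h\ge0$ supported in $[-1,1]$, and put
\[
 h_i(z)=n^{-2m}h(n^2(z-z_i)),\qquad i=0,1,2.
\]
Let $P_n$ be given by $A=0$, $g=0$, $\varphi=h_0$, $G=h_1e_1$ and $H=h_2e_1^\top$. The sequence $P_n$ is bounded in $C^m$. Hence, there is an $\eta>0$ such that $\epsilon_0P_0+\epsilon P_n\in E_M$ for all large $n$ and all real $|\epsilon_0-1|,|\epsilon|\le\eta$. Apply Lemma \ref{lem:prop} to $F_n(\epsilon_0P_0+\epsilon P_n)$ and set $\epsilon_0=0$. This yields
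\begin{equation}\label{small}
 \max_{|\epsilon|\le1}|F_n(\epsilon P_n)|=O(\e^{-L'\beta_n}).
\end{equation}

On the other hand, the output for $\epsilon P_n$ can be computed. For large $n$, the supports of $h_0$ and $h_1$ lie to the left of the support of $h_2$. On the latter, the first component of $\hat x_+$ therefore equals $\kappa\e^{-sa}$ with $\kappa=\epsilon\int_0^1\e^{sa}a'(h_0+h_1\hat w)\d z$. Moreover, $\hat w=\epsilon\kappa\int_0^1\Gamma(\cdot,z)h_2(z)\e^{-sa(z)}\d z$. Introducing
\begin{gather*}
 I_0=\int_0^1\e^{sa}a'h_0\,\d z,\qquad I_2=\int_0^1\Gamma(0,z)h_2(z)\e^{-sa(z)}\d z,\\
 I_1=\int_0^1\!\!\int_0^1\e^{s(a(\zeta)-a(z))}a'(\zeta)h_1(\zeta)\Gamma(\zeta,z)h_2(z)\,\d z\,\d\zeta,
\end{gather*}
one obtains $\kappa=\epsilon I_0+\epsilon^2I_1\kappa$, and thus
\[
 \hat y_{\epsilon P_n}=\sum_{i=0}^\infty\epsilon^{2i+2}I_0I_1^iI_2.
\]
By \eqref{geo} and \eqref{LG2}, $|I_0I_1^jI_2|\le C\e^{-(\tau+\delta)\Re s-c\beta}$ holds on $\Re s\ge\gamma$ for large $n$. This product is therefore the transform of a signal vanishing for $t<\tau+\delta$, which is not changed by $\chi$. Consequently, the coefficient of $\epsilon^{2j+2}$ in $F_n(\epsilon P_n)$ is exactly $(I_0I_1^jI_2)(s_n)$.

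The supports of the $h_i$ have width at most $2n^{-2}$. On each of them, $\e^{\pm s_na}$ and $\e^{\pm\sqrt{s_n}b}$ are constant up to a factor $1+O(1/n)$. Furthermore, $h_i\ge0$ and $|\e^{\pm s_na}|=n^{\pm a}$. With the asymptotics \eqref{LG3} and the first relation in \eqref{geo}, it follows that
\[
 |(I_0I_1^jI_2)(s_n)|\ge n^{-C}\e^{-B\beta_n}
\]
for large $n$. Since $B<L'$, this contradicts \eqref{small} and Cauchy's inequality. Hence, every $E_M$ is nowhere dense.
\end{proof}

The main result states that Theorem \ref{thm:up} is sharp for every choice of the diffusion and velocity profiles. Recall that a \emph{residual} set is the complement of a meagre set, and is dense by Baire's theorem.

\begin{thm}[Lower bound]\label{thm:low}\hfill
\begin{enumerate}
\item[(i)] If $g_1\neq0$, then $T^*\ge D_-+D_+$. Equality holds if, in addition, $\mathcal H=0$, or $D_\theta\le D_-$, or the assumptions of Theorem \ref{thm:an} are met.
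\item[(ii)] There is a residual set $\mathcal R\subset\mathcal P$, on which $g_1\ne0$, such that
\begin{equation}\label{exact}
 T^*=\max(D_-,D_\theta)+D_+
\end{equation}
for every $p\in\mathcal R$. For each such $p$, there is a $C^\infty$ IC that cannot be settled in any time $T<D_\theta+D_+$.
\item[(iii)] Let $p\in\mathcal R$ and replace $H$ by $\epsilon H$. Then \eqref{exact} holds for almost every $\epsilon\in\mathbb R$, whereas $T^*=D_-+D_+$ for $\epsilon=0$.
\end{enumerate}
\end{thm}
\begin{proof}
For (i), let $0<t_0<D_-$. Take $w_0=0$, $x_{+,0}=0$ and a nonzero $x_{-,0}$ that vanishes where $a_-<t_0$. By the proof of Lemma \ref{lem:red}, $y=0$ on $(0,t_0)$. If this IC were settled in time $t_0+D_+$, then Lemma \ref{lem:flat}(iii) would give $y\equiv0$. By \eqref{par}, $w$, $x_+$ and $v$ would vanish identically, and \eqref{char} would give $x_{-,0}=0$. Hence, $T^*\ge D_-+D_+$. The cases of equality follow from Theorems \ref{thm:up} and \ref{thm:an}.

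For (ii), choose countably many cutoffs with $\tau+\delta<D_\theta$ and $\tau\to D_\theta$. Remove from $\mathcal P\times\mathcal X$ the corresponding meagre sets of Lemma \ref{lem:gen} and the hyperplane $g_1=0$. The remaining set $\mathcal Q$ is residual. By the Kuratowski--Ulam theorem, a residual subset of a product of two Polish spaces has residual sections over a residual set (see \cite[Th.~8.41]{Ke}). Thus, there is a residual $\mathcal R\subset\mathcal P$ such that every $p\in\mathcal R$ admits a $\varphi$ with $P=(p,\varphi)\in\mathcal Q$. If the IC $(0,\varphi e_1,0)$ were settled in a time $T<D_\theta+D_+$, then Lemma \ref{lem:nec} would give $F_n(P)=O(\e^{-\ell\beta_n})$ for a cutoff with $\tau\ge T-D_+$. This contradicts $P\in\mathcal Q$. Together with (i) and Theorem \ref{thm:up}, \eqref{exact} follows.

For (iii), let $P_\epsilon$ result from this $P$ by scaling $H$, and fix one of the cutoffs. The set of all real $\epsilon$ with $F_n(P_\epsilon)=O(\e^{-\ell\beta_n})$ is a countable union of compact sets on which the estimate is uniform. If one of them had positive measure, then Lemma \ref{lem:prop} would give $F_n(P_1)=O(\e^{-L\beta_n})$ for all $L<\ell$, contradicting $P_1=P\in\mathcal Q$. Hence, the argument for (ii) applies outside a null set. The case $\epsilon=0$ is contained in (i).
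\end{proof}

\begin{rem}
The paths in \eqref{geo} suggest an interpretation of $D_\theta$. A fast oscillation is transported from the inflow to a point $z$, which takes the time $a(z)$. There it is trapped, because diffusion repeatedly carries it a short distance upstream. Each unit of diffusion length spent in this way adds the delay $\rho(z)$. The input can cancel the oscillation at $z=0$ only when the total length, including the return path $b(z)$, has reached $\ell$. The size of the coupling affects the amplitude of these terms, but not their exponential decay in $\sqrt{|s|}$. \hfill$\triangleleft$
\end{rem}

\section{Examples}\label{sec:ex}
\textbf{Problem Setup.}
Both examples are perturbations of the system
\begin{equation}\label{nom}
 \dot w=\theta(z)w'',\quad \dot x_+=-x_+',\quad \dot x_-=x_-',\qquad
 w'(0)=0,\quad w(1)=x_-(0),\quad x_+(0)=w(0),\quad x_-(1)=u
\end{equation}
with scalar states. It is in strict feedback form with $D_-=D_+=1$. By Theorem \ref{thm:low}(i), $T^*=2$ for every $\theta$.

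\textbf{In-domain Coupling.}
Let $N\ge3$ be an integer. Choose $\theta$ with $\theta=1$ on $[0,\frac12]$ and $N/2<\ell<(N+1)/2$, and choose $z_*$ with $\ell/(N+1)<z_*<\frac12$. Add the term $\epsilon1_{[z_*,1/2]}(z)x_+$ to the parabolic PDE in \eqref{nom}. Then
\begin{equation}\label{ex1}
 T^*=1+N/2\qquad\text{for every }\epsilon\neq0.
\end{equation}
To verify this, note that \eqref{series} becomes the geometric series
\[
 \hat y=\sum_{i=0}^\infty(\epsilon J)^i\Big(Y_w+Y_x+\frac{\hat v}{\phi(1)}\Big),\qquad J=\int_{z_*}^{1/2}\Gamma(0,z)\e^{-sz}\d z,
\]
where $Y_w$ and $Y_x$ are the parts of $\int_0^1\Gamma(0,z)r(z)\d z$ due to $w_0$ and $x_{+,0}$. On $\Sigma$, the function $Y_w$ is bounded, and $|J|+|Y_x|\le C|s|^{-1/2}\e^{\nu/2-z_*\beta}$. For $v=v_0$, collect the terms of $Y_w$ with $i\le N$, those of $Y_x$ with $i\le N-1$ and that of $\hat v_0$ with $i=0$. Their sum is bounded by $C\e^{N\nu/2}$ on $\Sigma$. On $\Re s=\gamma$, the rest is $O(\e^{-L\beta})$ with $L=\min((N+1)z_*,\ell+z_*)>\ell$. Lemmas \ref{lem:cut} and \ref{lem:suff} with $\tau=N/2$ give $T^*\le1+N/2$.

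For the converse, take $w_0=0$ and $x_{+,0}=1$. Then $Y_x=\epsilon(J_0-J)/s$ with $J_0=\int_{z_*}^{1/2}\Gamma(0,z)\d z$. Since $\Gamma(0,\cdot)''=s\Gamma(0,\cdot)$ on $[0,\frac12]$, one has
\[
 J=K(z_*)\e^{-sz_*}-K(\tfrac12)\e^{-s/2},\qquad K(z)=\frac{s\Gamma(0,z)+\partial_z\Gamma(0,z)}{s^2-s}.
\]
By the appendix, $K$ and $J_0$ are bounded on $\Sigma$, and $|K(\frac12)|\ge c|s|^{-3/2}\e^{-\beta/2}$ for large $|s|$. Let $(N-1)/2+z_*\le\tau<\tau+\delta<N/2$. In $\hat y^{\mathrm f}=\sum_i(\epsilon J)^iY_x$, the terms with $i\ge N$ sum to $O(\e^{-\ell\beta})$ on $\Re s=\gamma$. After multiplying out the others, all products are bounded by $C\e^{\tau\nu}$ on $\Sigma$, except for $-(-\epsilon K(\frac12))^N\e^{-Ns/2}/s$. The latter is the transform of a signal vanishing for $t<N/2$ and is not changed by $\C$. Thus, Lemma \ref{lem:cut} yields
\[
 \C[\hat y^{\mathrm f}]=-\big(-\epsilon K(\tfrac12)\big)^N\e^{-Ns/2}/s+O(\e^{-\ell\beta}),\qquad\Re s=\gamma+1.
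\]
As $N/2<\ell$, the condition of Lemma \ref{lem:nec} is violated. Letting $\tau\to N/2$ proves \eqref{ex1}.

\textbf{Boundary Coupling.}
In \eqref{plant}, only diffusion carries signals of the subsystem upstream. The general model of \cite{DGJ} also permits the boundary condition $w'(0)=\epsilon x_+(1)$, which bypasses it. Use this condition in \eqref{nom} with $\theta=1$. Then $T^*=\infty$ for every $\epsilon\ne0$, so that Theorem \ref{thm:up} does not extend to all couplings of that model.

Indeed, suppose that an IC with $w_0=0$ and $x_{+,0}=1$ is settled in time $T$. Then $\hat y$ and $\hat v$ are entire with $|\hat v|\le C\e^{T\nu}$, and
\[
 \hat v=\Big(\cosh\sqrt s+\epsilon\e^{-s}\frac{\sinh\sqrt s}{\sqrt s}\Big)\hat y+\epsilon\,\frac{1-\e^{-s}}s\,\frac{\sinh\sqrt s}{\sqrt s}.
\]
For large $n$, the map $s\mapsto2\pi\ii n+\ln(-\epsilon)-\frac12\ln s+\ln\tanh\sqrt s$ is a contraction of the disc $|s-2\pi\ii n|\le\ln n$. At its fixed point $\sigma_n$, the bracket vanishes, and $|\e^{-\sigma_n}|\to\infty$. Hence, $|\hat v(\sigma_n)|\ge\e^{c\sqrt n}$ for large $n$, which contradicts $|\hat v(\sigma_n)|\le Cn^T$.

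\section{Concluding Remarks}
For the class \eqref{plant}, the strict feedback form is not needed to reach the origin in finite time. Without it, however, the settling time is no longer bounded in terms of the transport times. A finite-time design that covers all smooth couplings cannot guarantee less than \eqref{main}, even if $\mathcal H$ is assumed to be small. Whether this time can be approached by a time-varying backstepping feedback, in the spirit of \cite{CN} for the heat equation, is not settled here. Neither is the behaviour at the critical time itself. The worst-case time for several parabolic PDEs and for a direct reflection from $x_-$ to $x_+$ is also left open.

\appendix
\textbf{Uncoupled Parabolic PDE.}
Let $\phi$, $\psi$ and $S(\cdot,\zeta)$ solve $\theta h''+(f-s)h=0$ with
\[
 \phi(0)=1,\ \ \phi'(0)=q,\qquad\psi(1)=0,\ \ \psi'(1)=-1,\qquad S(\zeta,\zeta)=0,\ \ S_z(\zeta,\zeta)=1/\theta(\zeta).
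\]
They are entire in $s$, and $\psi=-\theta(1)S(\cdot,1)$. The substitution $h=\theta^{1/4}\tilde h(b(z))$ gives $\tilde h_{bb}=(s-\tilde f)\tilde h$ with the bounded coefficient $\tilde f=f+\theta^{3/4}(\theta^{1/4})''$. Variation of constants and Gronwall's inequality then yield the classical Liouville--Green estimates (see, e.g., \cite[Ch.~6]{Ol}). For all $s\in\mathbb C$, they read
\begin{equation}\label{LG1}
 |\phi(z)|\le C\e^{\beta b(z)},\qquad(1+|s|^{1/2})|S(z,\zeta)|+|S_z(z,\zeta)|\le C\e^{\beta|b(z)-b(\zeta)|}.
\end{equation}
For analytic coefficients, the second estimate also holds along complex arcs of bounded length on which $\Re(\sqrt s\,b)$ is monotone, with the exponent $|\Re(\sqrt s(b(z)-b(\zeta)))|$. For $|s|\ge1$, one has
\begin{align*}
 \phi(z)&=(\theta(z)/\theta(0))^{1/4}\cosh(\sqrt s\,b(z))+O(|s|^{-1/2}\e^{\beta b(z)}),\\
 \sqrt s\,\psi(z)&=(\theta(z)\theta(1))^{1/4}\sinh(\sqrt s(\ell-b(z)))+O(|s|^{-1/2}\e^{\beta(\ell-b(z))}).
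\end{align*}

\textbf{Green's Function.}
The Wronskian is $\phi'\psi-\phi\psi'=\phi(1)$. Hence, the Green's function of $s-\theta\partial_z^2-f$ with the homogeneous boundary conditions of \eqref{ide} is
\[
 \Gamma(z,\zeta)=\frac{\phi(\min(z,\zeta))\,\psi(\max(z,\zeta))}{\theta(\zeta)\phi(1)}.
\]
Let $|\arg s|\le3\pi/4$ with $|s|$ large, which includes $\Sigma$ for large $\gamma$. Then $\beta\ge c|s|^{1/2}$ and $|\phi(1)|\ge c\,\e^{\ell\beta}$, so that
\begin{equation}\label{LG2}
 |\Gamma(z,\zeta)|\le C|s|^{-1/2}\e^{-\beta|b(z)-b(\zeta)|},\qquad|\phi(z)/\phi(1)|\le C\e^{-\beta(\ell-b(z))}.
\end{equation}
Finally, let $z\le\zeta$, where $\zeta$ stays away from $1$ and $z$ either equals $0$ or stays away from $0$. Then, uniformly,
\begin{equation}\label{LG3}
 \Gamma(z,\zeta)=\Gamma_0(z,\zeta)\,s^{-1/2}\e^{-\sqrt s(b(\zeta)-b(z))}\big(1+O(|s|^{-1/2})\big),
\end{equation}
in which $\Gamma_0$ is independent of $s$ and lies between two positive constants.

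\end{document}
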